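\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.15in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
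\newcommand{\eps}{\varepsilon}
\newcommand{\Wass}{\mathsf{W}_2}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A Local-Field Certificate for Fast Mixing of Glauber Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a test, evaluated at a single spin configuration, that certifies fast mixing of Glauber dynamics for a quadratic Gibbs measure. It asks that the interaction matrix have small norm after rescaling by the local fields, where the fields at a random set of sites are ignored. If a sample passes with probability at least $3/4$, then the dynamics with unit rate per site has spectral gap at least $1/500$, with no other assumption on the model. The sample need not come from the Gibbs measure: a run of polynomial length from any initial state, stopped at a random time, suffices. The proof exchanges two replicas on their disagreement set and needs no control of worst-case pinnings.

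We deduce $O(n\log n)$ mixing, with high probability over the disorder, at every fixed temperature and with fields independent of $n$, in two settings. The first is the Gaussian spin glass with coupling variance $\beta^2/\Delta$ on any graph of maximum degree $\Delta\geq C\beta^2\log n$, in a uniform field of strength at least $C\beta^2\log\beta$, where $\beta\geq 2$. The second is any interaction matrix with bounded norm and entries at most $(\log n)^{-1-\gamma}$, $\gamma>0$, in a Gaussian random field of large constant variance.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

This paper is about sampling from quadratic Gibbs measures on $\{\pm1\}^n$,
\begin{equation}\label{eq:gibbs}
\nu(x)\propto\exp\Big(\frac12x^\top Jx+h^\top x\Big),
\end{equation}
where $J$ is symmetric with zero diagonal and $h\in\RR^n$. Glauber dynamics repeatedly picks a uniformly random site $i$ and resamples its spin given the others. The update depends only on the \emph{local field}
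\[
\ell_i(x)=h_i+(Jx)_i .
\]

When the spectral diameter of $J$ is less than $1$, the dynamics mixes fast for every $h$~\cite{BB19,EKZ22,AJKPV22,CE22}. For the Sherrington--Kirkpatrick (SK) model, larger parts of the high-temperature phase are now covered~\cite{Wan26,BLO26}, and a spectral gap has been announced for all $\beta<1$ at zero field~\cite{OAI26}. At low temperature one expects a strong field to restore fast mixing~\cite{AT78}, and a proof of this has to use the field.

Bandeira, El Alaoui and R\"odder~\cite{BEAR26} gave such a proof. A large field makes two replicas agree at most sites. On the remaining sites their difference is a zero-field Gibbs measure, an identity that goes back to Percus~\cite{Per75}. This bounds correlations under all pinnings and gives polynomial mixing. Paliy and Sohn~\cite{PS26} concurrently obtained $O(n\log n)$ mixing, for the SK model as soon as the field is of order $\beta\sqrt{\log\beta}$.

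Both works assume that \emph{every} principal submatrix of $J$ of size $\delta n$ has small norm. For a low-temperature spin glass on a regular graph of degree $o(n)$ this fails, since one vertex and its neighbors already span a submatrix of norm about $\beta$. Pinnings are also an obstacle there: at degree $\Delta$, pinning the neighbors of a site can shift its field by order $\beta\sqrt\Delta$. On bounded-degree graphs, strong random fields are known to permit efficient sampling~\cite{HLPRW21,EEGP23,Han26}. Those large-disorder results need the field at most sites to dominate $\sum_j|J_{ij}|$, which can be of order $\sqrt n$ for a matrix of bounded norm.

In this work we replace the conditions over all small sets and all pinnings by a condition on \emph{one typical configuration}. A typical configuration appears to say nothing about metastable states of exponentially small mass. Nevertheless, we show that its local fields can rule them out. This reduces worst-case mixing to an equilibrium estimate, which we carry out for spin glasses on general graphs of at least logarithmic degree, and for deterministic interactions with small entries in a random field.

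The configuration can even be produced by the chain itself, before one knows that the chain has mixed. This gives a convergence diagnostic that is sound for every model of the form~\eqref{eq:gibbs}. Diagnosing convergence is computationally hard for general chains~\cite{BBM11}, and the classical rigorous diagnostics detect the coalescence of a coupling, typically through monotonicity~\cite{PW96}. Ours is an eigenvalue computation.

\textbf{Organization of the Paper:}
Section~\ref{sec:results} states the results, Section~\ref{sec:strategy} outlines the argument, and Section~\ref{sec:notation} fixes notation. Section~\ref{sec:replicas} proves the key inequality for two replicas (Proposition~\ref{prop:key}). Section~\ref{sec:proofs} deduces the main theorem and its corollaries. Section~\ref{sec:further} contains two more applications and some questions.

\subsection{Main Results}\label{sec:results}

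With $X\sim\nu$, write
\[
\cE(g)=\sum_{i=1}^n\EE\Var\big(g(X)\mid X_{-i}\big),\qquad \gap(\nu)=\min_{g\text{ nonconstant}}\frac{\cE(g)}{\Var_\nu(g)}.
\]
The discrete-time chain has spectral gap $\gap(\nu)/n$. Let $\tmix$ be the number of steps it needs to come within total variation distance $1/4$ of $\nu$ from the worst initial state. Throughout, $\eta=1/500$.

\begin{definition}\label{def:test}
Fix $q\in(0,1]$ and put $L=\log(e/q)$. Given $x\in\{\pm1\}^n$, let $Q\subseteq[n]$ contain each site independently with probability $q$, and let $\Lambda=\Lambda(x,Q)$ be the diagonal matrix with entries
\[
\Lambda_i=1+\one_{i\notin Q}\,\frac{|\ell_i(x)|}{L}.
\]
We say that $x$ \emph{passes the test} if $\|\Lambda^{-1/2}J\Lambda^{-1/2}\|\leq\eta$. Probabilities of passing always include the randomness of $Q$.
\end{definition}

The parameter $q$ may be chosen freely. For $q=1$ the test is the usual spectral condition, with a worse constant. For $q\ll1/n$ the set $Q$ is empty with high probability. In our applications $q$ is a small constant.

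\begin{theorem}\label{thm:main}
Let $\nu$ be any measure of the form~\eqref{eq:gibbs}, and let $q\in(0,1]$.
\begin{enumerate}[label=(\alph*)]
\item Let $\mu$ be a probability measure with $\cE(\sqrt{\mu/\nu})\leq\eta$, for instance $\mu=\nu$. If $X\sim\mu$ passes the test with probability at least $3/4$, then $\gap(\nu)\geq\eta$.
\item For every $K\geq1$ there is $C_K$ with the following property. If $\|J\|\leq K$, $n\geq C_K$, and $X\sim\nu$ passes the test with probability at least $1-n^{-2}$, then $\tmix\leq C_K\,n\log(n+\|h\|_\infty)$.
\end{enumerate}
\end{theorem}

The theorem has an elementary counterpart at zero temperature. If every $x_i$ is aligned with $\ell_i(x)$ and $J\preceq\diag(|\ell(x)|)$, then $x$ maximizes the exponent in~\eqref{eq:gibbs}. This is the dual certificate of the semidefinite relaxation, which Bandeira~\cite{Ban16} used to certify the output of optimization heuristics. The next corollary does the same for sampling.

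\begin{corollary}\label{cor:certify}
Let $H=n\log2+n\|J\|+2\|h\|_1$ and $T=\lceil10^4nH\rceil$. Run Glauber dynamics from an arbitrary state, stop at an independent uniform time in $\{0,\dots,T-1\}$, and let $\rho$ be the probability that the resulting configuration passes the test.
\begin{enumerate}[label=(\alph*)]
\item If $\rho\geq3/4$, then $\gap(\nu)\geq\eta$, and after $T$ steps from any state the chain is within total variation distance $2^{-n}$ of $\nu$.
\item If $n\geq12$ and $X\sim\nu$ passes with probability at least $0.99$, then $\rho\geq0.9$.
\end{enumerate}
\end{corollary}

With $k$ independent runs one distinguishes $\rho<3/4$ from $\rho\geq0.9$ with error probability $e^{-\Omega(k)}$. The test is only a sufficient condition for fast mixing, but it holds in wide classes of low-temperature models.

\begin{corollary}\label{cor:glass}
There are universal constants $c,C>0$ such that the following holds for every fixed $\beta\geq2$. Let $(J_{ij})_{i<j}$ be independent Gaussians with variances $s_{ij}$ and means at most $s_{ij}$ in absolute value, where
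\[
\max_i\sum_js_{ij}\leq\beta^2,\qquad\max_{i,j}s_{ij}\leq\frac{c}{\log n}.
\]
Let $h$ be deterministic, with $|h_i|\geq C\beta^2\log\beta$ for all $i$ outside a set $E$ satisfying $\max_i\sum_{j\in E}s_{ij}\leq c$. Then, with probability $1-O(1/n)$ over $J$,
\[
\gap(\nu)\geq\eta\qquad\text{and}\qquad\tmix=O_\beta\big(n\log(n+\|h\|_\infty)\big).
\]
\end{corollary}

In particular, the spin glass with coupling variance $\beta^2/\Delta$ on \emph{any} graph of maximum degree $\Delta\geq c^{-1}\beta^2\log n$ mixes in $O(n\log n)$ steps in a uniform field that depends only on $\beta$. For the complete graph, the field required in~\cite{PS26} is smaller than ours.

The order $1/\log n$ of the variance bound is optimal for a constant gap. On a perfect matching with variance $s\gg1/\log n$, the smallest coupling tends to $-\infty$ in probability. That edge alone forces $\gap(\nu)\to0$ in any fixed uniform field.

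\begin{corollary}\label{cor:field}
For every $\gamma>0$ there is $C_\gamma$ such that the following holds for every fixed $K\geq2$. Let $J$ be deterministic, with $\|J\|\leq K$ and $\max_{i,j}|J_{ij}|\leq(\log n)^{-1-\gamma}$. Let $h_1,\dots,h_n$ be independent, with densities bounded by $1/\sigma$, where
\[
\sigma\geq C_\gamma K^{2+1/\gamma}\log K .
\]
Then, with probability $1-O(1/n)$ over $h$, we have $\gap(\nu)\geq\eta$ and $\tmix=O_K(n\log(n+\|h\|_\infty))$.
\end{corollary}

This covers Gaussian fields of variance $\sigma^2$ with arbitrary means. If the entries of $J$ are polynomially small in $n$, the required strength is $K^{2+o(1)}$. For comparison, the Almeida--Thouless line of the SK model in a centered Gaussian field lies at $\sigma\asymp\beta^2$ for large $\beta$.

\subsection{Proof Strategy}\label{sec:strategy}

Following~\cite{LMRRW24}, call $\mu$ \emph{locally stationary} if $\cE(\sqrt{\mu/\nu})$ is small. A small gap produces two locally stationary measures with disjoint supports. We exclude this by showing that every locally stationary measure is close to the one that passes the test.

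Draw $X$ from a locally stationary measure and, independently, $X'$ from the one that passes. Let $W$ be the union of their disagreement set with $Q$. If $\|J_{W,W}\|$ is small, the pair is at high temperature on $W$, and local stationarity forces it to be close to conditional equilibrium. That equilibrium is symmetric under exchanging $X$ and $X'$, so the two laws are close. Conditioning on the disagreement set is the idea we take from~\cite{BEAR26}, and enlarging a set by independent noise is borrowed from the field dynamics of~\cite{CFYZ21}.

It remains to show that $\|J_{W,W}\|$ is small, although nothing is known about the location of $X$. We measure the failure of this bound by a number $\tau(W)$, defined through a convex program. Since $X'$ passes the test, first-order optimality shows that its local fields on the offending sites have weighted sum of order at least $\tau$. But the replicas disagree at these sites. Either the field generated by $X-X'$ overturns these local fields, or the spins point against their fields. Each effect accounts for only a small fraction of $\tau$, so typically $\tau=0$.

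For $O(n\log n)$ mixing we run the same argument with entropy in place of variance. The exchange then gives a transport bound, which the HWI inequality converts into entropy decay.

\subsection{Notation and Definitions}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{L^d}$ for moments of random variables, and $\Wass$ for the quadratic Wasserstein distance. The symbol $\lesssim$ hides universal constants. For $f\geq0$ put $\Ent f=\EE[f\log f]-\EE f\log\EE f$ and
\[
\cI(f)=\sum_{i=1}^n\EE\Ent\big(f(X)\mid X_{-i}\big),\qquad X\sim\nu .
\]
Since $\Ent$ is convex and $\Var(\sqrt f)\leq\Ent f$, the functional $\cI$ is convex and $\cE(\sqrt f)\leq\cI(f)$. The Glauber kernel $P$ is positive semidefinite, and convexity gives
\begin{equation}\label{eq:decay}
\Ent_\nu(Pf)\leq\Ent_\nu(f)-\cI(f)/n .
\end{equation}
With $H$ as in Corollary~\ref{cor:certify}, we have $\min_x\nu(x)\geq e^{-H}$.

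We repeatedly use that $\EE\Var(F\mid\cA)$ and $\EE\Ent(F\mid\cA)$ decrease when the $\sigma$-field $\cA$ grows. We also use two conditional inequalities:
\begin{align}
\EE[F^2\zeta]&\leq2\,\EE\big[F^2\,\EE(\zeta\mid\cA)\big]+2\,\EE\Var(F\mid\cA)&&(0\leq\zeta\leq1),\label{eq:varchange}\\
\EE[F\zeta]&\leq\EE\big[F\log\EE(e^\zeta\mid\cA)\big]+\EE\Ent(F\mid\cA)&&(F\geq0).\label{eq:entchange}
\end{align}
The first follows from $F^2\leq2\EE(F\mid\cA)^2+2(F-\EE(F\mid\cA))^2$ and Jensen's inequality. The second is the variational formula for entropy.

A random set $U\subseteq[n]$ is \emph{$p$-spread} if $\PP(S\subseteq U)\leq p^{|S|}$ for all $S$. The union of a $p$-spread set and an independent $p'$-spread set is $(p+p')$-spread.

\section{Two Replicas and Their Disagreement Set}\label{sec:replicas}

\subsection{Pairs of Replicas at High Temperature}

We first record the high-temperature theory in the form that we need. Parts (i) and (ii) below follow the arguments of~\cite{BB19} and~\cite{CE22}, and part (iii) adapts the drift coupling of~\cite{Leh13}.

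\begin{lemma}\label{lem:hightemp}
Let $G$ be a finite set and $A\in\RR^{G\times G}$ symmetric with $\|A\|\leq1/8$. For positive functions $\pi_i$ on $\{\pm1\}^2$, let $S=(S_i)_{i\in G}$ have law
\[
\pi(x,x')\propto\exp\Big(\frac12x^\top Ax+\frac12x'^\top Ax'\Big)\prod_{i\in G}\pi_i(x_i,x_i'),
\]
where $S_i$ is the pair of spins at $i$. View $S$ as a vector in $\RR^{2|G|}$.
\begin{enumerate}[label=(\roman*)]
\item $\Cov(S)\preceq4I$.
\item $\Var_\pi F\leq3\sum_{i\in G}\EE\Var(F\mid S_{-i})$, and the same holds with $\Ent$ in place of $\Var$ for $F\geq0$.
\item Let $\cN_T=\cN(0,I/T)$. Every probability measure $\pi'$ on the same space satisfies
\[
\Wass^2(\pi'*\cN_T,\pi*\cN_T)\leq(2/T)\,e^{8T}\KL(\pi'\|\pi).
\]
\end{enumerate}
\end{lemma}

This class of measures is closed under the tilts $\pi^y(s)\propto e^{y^\top s}\pi(s)$. Writing $m(\cdot)$ for the mean, part (i) therefore implies that $y\mapsto m(\pi^y)$ is $4$-Lipschitz, and that
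\begin{equation}\label{eq:tilts}
\log\EE e^{y^\top(S-\EE S)}\leq2\|y\|^2,\quad\KL(\pi^y\|\pi)\leq2\|y\|^2,\quad\|m(\pi')-m(\pi)\|^2\leq8\KL(\pi'\|\pi).
\end{equation}

\begin{proof}
Let $R$ be the positive semidefinite square root of $(A+I/8)\oplus(A+I/8)$, so that $\|R\|\leq1/2$. Up to a constant, the quadratic part of $\log\pi(s)$ is $\|Rs\|^2/2$.

(i) Let $\varphi=RS+\xi$, with $\xi$ an independent standard Gaussian vector. Given $\varphi$, the pairs $S_i$ are independent, so $\Sigma=\Cov(S\mid\varphi)\preceq2I$. The negative log-density of $\varphi$ has Hessian $I-R\Sigma R\succeq I/2$. The gradient of $\EE[y^\top S\mid\varphi]$ is $R\Sigma y$. By the Brascamp--Lieb inequality,
\[
\Var(y^\top S)\leq2\|y\|^2+2\,\EE\|R\Sigma y\|^2\leq4\|y\|^2 .
\]

(ii) Observe $tRS+B_t$ for $t\in[0,1]$, where $B$ is an independent Brownian motion, and use a subscript $t$ for the posterior. The posterior is in the same class, with matrix $(1-t)A$. It\^o's formula gives
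\[
\frac{d}{dt}\EE\Var_tF=-\EE\|R\Cov_t(S,F)\|^2,\qquad
\frac{d}{dt}\EE\Ent_tF=-\frac12\EE\frac{\|R\Cov_t(S,F)\|^2}{\EE_tF}.
\]
By (i) and~\eqref{eq:tilts}, these derivatives are at least $-\EE\Var_tF$ and $-\EE\Ent_tF$. So each quantity loses at most a factor $e<3$ by time $1$. At that time the posterior is a product over $i$, and variance and entropy tensorize. Dropping the conditioning on the observations can only increase the resulting sum.

(iii) Let $Y_t=tS'+B_t$ with $S'\sim\pi'$. Then $dY_t=m((\pi')^{Y_t})\,dt+d\tilde B_t$ for a Brownian motion $\tilde B$. Let $d\tilde Y_t=m(\pi^{\tilde Y_t})\,dt+d\tilde B_t$ with $\tilde Y_0=0$, so that $\tilde Y$ has the law of $(tS+B_t)_t$. Put $\delta_t=m((\pi')^{Y_t})-m(\pi^{Y_t})$. Girsanov's theorem and data processing give $\frac12\EE\int_0^T\|\delta_t\|^2dt\leq\KL(\pi'\|\pi)$. Gr\"onwall's inequality gives $\|Y_T-\tilde Y_T\|\leq e^{4T}\int_0^T\|\delta_t\|\,dt$. By Cauchy--Schwarz, $(Y_T/T,\tilde Y_T/T)$ is a coupling with the claimed cost.
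\end{proof}

\subsection{Weights on a Set of Sites}

Put $M=1/(16\eta)=31.25$. For $W\subseteq[n]$ consider
\[
\cC_W=\big\{\lambda\in\RR^W:\ -\eta\diag(\lambda)\preceq J_{W,W}\preceq\eta\diag(\lambda)\big\}.
\]
This is a nonempty closed convex subset of $[0,\infty)^W$. Let $\psi$ be the convex function with $\psi(0)=0$ and $\psi'(u)=\min\{1,(u/M-1)_+\}$. Since $\psi(u)\to\infty$ as $u\to\infty$, we can fix for each $W$ a minimizer $\lambda$ of $\sum_i\psi(\lambda_i)$ over $\cC_W$. Define
\[
t_i=\psi'(\lambda_i),\qquad\tau=\sum_{i\in W}t_i\lambda_i,\qquad B=\{i\in W:\lambda_i\geq2M\},\qquad G=W\setminus B,
\]
and set $t_i=0$ outside $W$. All of these depend on $W$ only. For $u$ supported on $W$ write $\|u\|_\lambda^2=\sum_i\lambda_iu_i^2$.

\begin{lemma}\label{lem:weights}
For every $W\subseteq[n]$:
\begin{enumerate}[label=(\roman*)]
\item $|u^\top Jv|\leq\eta\|u\|_\lambda\|v\|_\lambda$ for $u,v$ supported on $W$. In particular, $\|J_{G,G}\|\leq2M\eta=1/8$.
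\item $\sum_it_i\leq\tau/M$ and $2M|B|\leq\sum_{i\in B}\lambda_i\leq\tau$.
\item $\tau\leq\sum_{i\in W}t_i\lambda_i'$ for every $\lambda'\in\cC_W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\lambda\in\cC_W$ by polarization. For (ii), note that $t_i>0$ implies $\lambda_i>M$, and that $t_i=1$ on $B$. Part (iii) is the first-order optimality condition $\sum_it_i(\lambda_i'-\lambda_i)\geq0$.
\end{proof}

\subsection{The Key Inequality}

Let $X,X'\sim\nu$ and the set $Q$ of Definition~\ref{def:test} be independent. Define
\[
z=\frac{X-X'}2,\qquad D=\{i:X_i\neq X_i'\},\qquad W=D\cup Q,
\]
and take $\lambda,t,\tau,B,G$ as above for this random set $W$. Let $\cH$ be the $\sigma$-field generated by $W$ and by both replicas outside $G$. Also let
\[
\cA_i=\sigma(W,X',X_{-i}),\qquad\cA_i'=\sigma(W,X,X'_{-i}),\qquad a_i(x)=\frac{\max\{0,-x_i\ell_i(x)\}}{L}.
\]
Thus $a_i(x)$ measures how strongly spin $i$ points against its local field.

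\begin{lemma}\label{lem:conditional}
\begin{enumerate}[label=(\roman*)]
\item The law $\pi$ of $(X_G,X_G')$ given $\cH$ is in the class of Lemma~\ref{lem:hightemp}. It is the tilt by $(u,-u)$, where $u=J_{G,B}z_B$, of a measure $\pi_\circ$ in that class which is invariant under exchanging the replicas. Moreover $\|u\|^2\leq2M\eta^2\tau$.
\item On the event $\{i\in W\}$, we have $\EE[e^{sa_i(X)}\mid\cA_i]\leq e^s$ for $s\in[0,1]$, and hence $\EE[a_i(X)\mid\cA_i]\leq1$. The same holds for $a_i(X')$ and $\cA_i'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The joint law of $(X,X',W)$ is
\begin{equation}\label{eq:joint}
\nu(x)\,\nu(x')\,\one_{D\subseteq W}\,q^{|W|-|D|}(1-q)^{n-|W|}.
\end{equation}

(i) Put $b=h_G+J_{G,G^c}(X+X')_{G^c}/2$. Since $z$ vanishes outside $W$, the conditional law is proportional to
\[
\exp\Big(\frac12x^\top J_{G,G}x+\frac12x'^\top J_{G,G}x'+b^\top(x+x')+u^\top(x-x')\Big)\prod_{i\in G}q^{-\one\{x_i\neq x_i'\}}.
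\]
Omitting the term containing $u$ defines $\pi_\circ$. Lemma~\ref{lem:weights} gives $\|J_{G,G}\|\leq1/8$ and $\|u\|\leq\eta\sqrt{2M}\,\|z_B\|_\lambda\leq\eta\sqrt{2M\tau}$.

(ii) The field $\ell=\ell_i(X)$ is $\cA_i$-measurable. Flipping $x_i$ changes $|D|$ by one. By~\eqref{eq:joint}, the conditional probability that $X_i\ell<0$ is therefore at most $\min\{1,e^{-2|\ell|}/q\}\leq e^{-|\ell|}q^{-1/2}$. Hence $\EE[e^{La_i(X)}\mid\cA_i]\leq1+q^{-1/2}\leq e^L$. Since $s\leq1\leq L$, Jensen's inequality gives the claim. The law~\eqref{eq:joint} is symmetric in the two replicas, so the same holds for $X'$.
\end{proof}

Let $\cP$ be the event that $X'$ passes the test with the set $Q$.

\begin{proposition}\label{prop:key}
There is a random variable $Z\geq0$ with
\[
\EE[Z\mid\cH]\leq4\eta^2\tau,\qquad\log\EE[e^Z\mid\cH]\leq8\eta^2\tau,
\]
such that, on the event $\cP$,
\begin{equation}\label{eq:key}
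\tau\leq6Z+\frac32\sum_it_i\big(a_i(X)+a_i(X')\big).
\end{equation}
\end{proposition}

\begin{proof}
For $i\in D$ we have $X_i\ell_i(X)+X_i'\ell_i(X')=2z_i(Jz)_i$. Considering the two possible signs of $X_i'\ell_i(X')$ gives
\[
|\ell_i(X')|\leq2|(Jz)_i|+La_i(X)+La_i(X').
\]
Let $\Lambda=\Lambda(X',Q)$. Sites of $W\setminus D$ lie in $Q$, so they have $\Lambda_i=1$. On $\cP$ the vector $(\Lambda_i)_{i\in W}$ belongs to $\cC_W$. Thus Lemma~\ref{lem:weights} and $L\geq1$ yield
\begin{equation}\label{eq:firstorder}
\tau\leq\sum_it_i\Lambda_i\leq\frac\tau M+2\sum_it_i|(Jz)_i|+\sum_it_i\big(a_i(X)+a_i(X')\big).
\end{equation}
We split $z$ into its conditional mean $v=\EE[z\mid\cH]$ and the fluctuation $z-v$, which is supported on $G$.

\emph{The mean.} Under $\pi_\circ$ the vector $z_G$ has mean zero. Since the mean is a $4$-Lipschitz function of the tilt, $\|v_G\|\leq4\|u\|$. Therefore
\[
\|v\|_\lambda\leq\|z_B\|_\lambda+\sqrt{2M}\,\|v_G\|\leq(1+8M\eta)\sqrt\tau=\tfrac32\sqrt\tau .
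\]
The vector with entries $t_i\,\mathrm{sign}((Jv)_i)$ has $\lambda$-norm at most $\sqrt\tau$. Lemma~\ref{lem:weights}(i) then gives $\sum_it_i|(Jv)_i|\leq\frac32\eta\tau$.

\emph{The fluctuation.} Let $N$ be the matrix with rows $\sqrt{t_i/\lambda_i}\,J_{i,G}$, indexed by the sites with $t_i>0$. Put $Z=\|N(z-v)_G\|^2$. By Cauchy--Schwarz,
\[
2\sum_it_i|(J(z-v))_i|\leq2\sqrt{\tau Z}\leq\tau/4+4Z .
\]
Since $1/M+3\eta+1/4<1/3$, inserting both estimates in~\eqref{eq:firstorder} proves~\eqref{eq:key}.

It remains to bound $Z$. Lemma~\ref{lem:weights}(i) gives $\|N\|^2\leq2M\eta^2\leq1/8$ and $\|J_{i,G}\|^2\leq2M\eta^2\lambda_i$. Hence
\[
\tr NN^\top\leq2M\eta^2\sum_it_i\leq2\eta^2\tau .
\]
By Lemma~\ref{lem:hightemp}(i) and~\eqref{eq:tilts}, we have $\Cov(z_G\mid\cH)\preceq2I$ and $\EE[e^{y^\top(z-v)_G}\mid\cH]\leq e^{\|y\|^2}$. The first fact gives the bound on $\EE[Z\mid\cH]$. Applying the second with $y=\sqrt2N^\top\xi$ and averaging over a standard Gaussian $\xi$ gives
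\[
\EE[e^Z\mid\cH]\leq\EE_\xi\,e^{2\|N^\top\xi\|^2}=\det(I-4NN^\top)^{-1/2}\leq e^{4\tr NN^\top}\leq e^{8\eta^2\tau}.\qedhere
\]
\end{proof}

\section{Proof of the Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

We keep the probability space of the previous subsection, on which both replicas have law $\nu$. Other laws enter through their densities.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $g'=\sqrt{\mu/\nu}$. We claim that
\begin{equation}\label{eq:affinity}
(\EE_\nu[gg'])^2>\tfrac12\qquad\text{whenever } g\geq0,\ \EE_\nu g^2=1,\ \cE(g)\leq\eta .
\end{equation}
This implies the theorem. Suppose that $\gap(\nu)\leq\eta$, and let $\phi$ be a corresponding eigenfunction of $n(I-P)$. Its positive and negative parts $\phi_\pm$ are both nonzero. The bilinear Dirichlet form satisfies $\cE(\phi_+,\phi_-)\leq0$, so $\cE(\phi_\pm)\leq\cE(\phi_\pm,\pm\phi)=\gap(\nu)\,\EE_\nu\phi_\pm^2$. After normalization, $\phi_+$ and $\phi_-$ are orthonormal and both satisfy~\eqref{eq:affinity}. This contradicts Bessel's inequality for the unit vector $g'$.

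To prove~\eqref{eq:affinity}, put
\[
F=g(X)g'(X'),\qquad F^*=g(X')g'(X),\qquad\eps=\cE(g)+\cE(g')\leq2\eta .
\]
Dropping the conditioning on $W$ gives
\[
\sum_i\big(\EE\Var(F\mid\cA_i)+\EE\Var(F\mid\cA_i')\big)\leq\eps .
\]
In the same way, Lemma~\ref{lem:hightemp}(ii) and the independence of $X$ and $X'$ give
\begin{equation}\label{eq:condvar}
\EE\Var(F\mid\cH)\leq3\sum_i\EE\Var(F\mid X_{-i},X'_{-i})\leq3\eps .
\end{equation}

On $\{\tau>0\}$ define
\[
\zeta_0=\min\Big\{1,\frac{6Z}\tau\Big\},\qquad\zeta_i=\min\Big\{1,\frac{3t_ia_i(X)}{2\tau}\Big\},\qquad\zeta_i'=\min\Big\{1,\frac{3t_ia_i(X')}{2\tau}\Big\},
\]
and set these variables to zero on $\{\tau=0\}$. By~\eqref{eq:key}, their sum is at least $1$ on $\cP\cap\{\tau>0\}$. Their conditional expectations given $\cH$, $\cA_i$ and $\cA_i'$ are at most $24\eta^2$, $3t_i/(2\tau)$ and $3t_i/(2\tau)$, respectively. Applying~\eqref{eq:varchange} to each of them and using $\sum_it_i\leq\tau/M$, we get
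\[
\EE\big[F^2\one_{\cP}\one_{\tau>0}\big]\leq48\eta^2+\frac6M+8\eps .
\]
Under the density $F^2$, the replica $X'$ has law $\mu$ and is independent of $Q$. So $\EE[F^2\one_\cP]\geq3/4$ by hypothesis, and
\[
\EE[F^2\one_{\tau=0}]\geq\frac34-48\eta^2-\frac6M-8\eps .
\]

On $\{\tau=0\}$ the set $B$ is empty. The replicas then agree outside $G$, and $\pi=\pi_\circ$. Hence $F$ and $F^*$ have the same conditional law given $\cH$ on this event, and~\eqref{eq:condvar} gives $\EE[(F-F^*)^2\one_{\tau=0}]\leq12\eps$. Since $F,F^*\geq0$,
\[
(\EE_\nu[gg'])^2=\EE[FF^*]\geq\EE[F^2\one_{\tau=0}]-6\eps\geq\frac34-48\eta^2-\frac6M-28\eta .
\]
The right side equals $0.75-0.000192-0.192-0.056>1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $f$ be a probability density with respect to $\nu$. We show that
\begin{equation}\label{eq:defective}
\Ent_\nu f\leq\Gamma\big(\cI(f)+1/n\big),
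\end{equation}
where $\Gamma\geq1$ depends only on $K$. By~\eqref{eq:decay}, the relative entropy after $k$ steps from any state is then at most $He^{-k/(\Gamma n)}+\Gamma/n$. This is at most $1/8$ when $n\geq16\Gamma$ and $k\geq\Gamma n\log(16H)$, and Pinsker's inequality finishes the proof.

Write $\cI=\cI(f)$ and $\EE_f[\,\cdot\,]=\EE[f(X)\,\cdot\,]$. As in~\eqref{eq:condvar},
\[
\EE\Ent(f(X)\mid\cH)\leq3\cI,\qquad\sum_i\EE\Ent(f(X)\mid\cA_i)\leq\cI,\qquad\Ent(f(X)\mid\cA_i')=0 .
\]

\emph{Step 1: the size of $\tau$.} The constant vector $K/\eta$ lies in $\cC_W$, so $\tau\leq Kn/\eta$ always. Under $\EE_f$, the event $\cP$ fails with probability at most $n^{-2}$. Applying~\eqref{eq:entchange} to each term of~\eqref{eq:key} gives
\[
\EE_f\tau\leq6\big(3\cI+8\eta^2\EE_f\tau\big)+\frac32\Big(\cI+\frac2M\EE_f\tau\Big)+\frac K{\eta n}.
\]
Hence $\EE_f\tau\leq22\,\cI+600K/n$.

\emph{Step 2: a transport bound.} Write $d(\pi',\pi'')=\Wass(\pi'*\cN_{2K},\pi''*\cN_{2K})$. Let $\pi_f$ be the conditional law of $(X_G,X_G')$ given $\cH$ under $\EE_f$. Then $\EE_f\KL(\pi_f\|\pi)\leq3\cI$. Also $\KL(\pi_\circ\|\pi)\leq4\|u\|^2\leq\tau$, by~\eqref{eq:tilts} and Lemma~\ref{lem:conditional}. Lemma~\ref{lem:hightemp}(iii) and the triangle inequality give
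\[
d(\pi_f,\pi_\circ)^2\leq2e^{16K}\big(\KL(\pi_f\|\pi)+\tau\big).
\]
The two marginals of $\pi_\circ$ coincide, so the two marginals of $\pi_f$ are at $d$-distance at most $2d(\pi_f,\pi_\circ)$. Outside $G$ the replicas are $\cH$-measurable, and their squared distance there is at most $4|B|\leq\tau$. Under $\EE_f$ the replicas have laws $f\nu$ and $\nu$. Averaging the conditional couplings, we obtain
\begin{equation}\label{eq:transport}
d(f\nu,\nu)^2\leq8e^{16K}(3\cI+\EE_f\tau)+\EE_f\tau=O_K(\cI+1/n).
\end{equation}

\emph{Step 3: from transport to entropy.} Let $R=(J+KI)^{1/2}$ and $\varphi=RX+\xi$, with $\xi$ an independent standard Gaussian vector. Under $\nu$, the spins are independent given $\varphi$, with fields $h+R\varphi$. By tensorization, $\EE\Ent(f\mid\varphi)\leq\cI$. Let $\hat\nu$ be the law of $\varphi$, and put $\hat f(\varphi)=\EE[f(X)\mid\varphi]$. Then
\[
\Ent_\nu f\leq\Ent_{\hat\nu}\hat f+\cI .
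\]
The negative log-density of $\hat\nu$ has Hessian at least $I-R^2\succeq-2KI$. For such a measure the HWI inequality~\cite[Theorem 3]{OV00} states that
\[
\Ent_{\hat\nu}\hat f\leq w\,\Big(\EE_{\hat\nu}\frac{\|\nabla\hat f\|^2}{\hat f}\Big)^{1/2}+Kw^2,\qquad w=\Wass(\hat f\hat\nu,\hat\nu).
\]
We have $\nabla\hat f=R\Cov(X,f\mid\varphi)$. All tilts of a product measure on the cube have covariance at most $I$. As in~\eqref{eq:tilts}, this gives $\|\nabla\hat f\|^2/\hat f\leq4K\Ent(f\mid\varphi)$. So the Fisher information above is at most $4K\cI$.

Finally, $R^2\preceq2KI$, so we can write $\varphi=R(X+\xi_1)+\xi_2$ with independent $\xi_1\sim\cN_{2K}$ and $\xi_2\sim\cN(0,I-R^2/(2K))$. Hence $w^2\leq2K\,d(f\nu,\nu)^2$. Together with~\eqref{eq:transport}, this proves~\eqref{eq:defective}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:certify}}

\begin{proof}
The time-averaged law of a reversible chain is locally stationary, as observed in~\cite{LMRRW24}. Indeed, let $f_k$ be the density after $k$ steps and $f=\frac1T\sum_{k<T}f_k$. Summing~\eqref{eq:decay} gives $\sum_{k<T}\cI(f_k)\leq nH$. By convexity, $\cE(\sqrt f)\leq\cI(f)\leq nH/T\leq\eta$.

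Apply Theorem~\ref{thm:main}(a), with $\mu=f\nu$ in case (a) and with $\mu=\nu$ in case (b). In both cases $\gap(\nu)\geq\eta$. So the total variation distance after $k$ steps from any state is at most $e^{H/2-\eta k/n}$, which proves (a). For (b), more than $94\%$ of the times $k<T$ satisfy $k\geq500nH$. At these times the distance is at most $e^{-H/2}\leq2^{-6}$. Thus $\rho\geq0.94\,(0.99-2^{-6})>0.9$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:glass}}

The sites with small local field depend on $J$. To deal with this, we condition on the sample and on a noisy copy of its local fields, which leaves $J$ log-concave relative to a Gaussian. We use two known results.
\begin{itemize}
\item \cite{Har04} If a random vector $V$ has a log-concave density with respect to the law of a Gaussian vector $V_0$, then $\EE\Phi(V-\EE V)\leq\EE\Phi(V_0-\EE V_0)$ for every convex $\Phi\geq0$.
\item \cite{BvH16} A symmetric $n\times n$ matrix with independent centered Gaussian entries of variances $b_{ij}^2$ has expected norm $\lesssim\max_i(\sum_jb_{ij}^2)^{1/2}+\max_{i,j}|b_{ij}|\sqrt{\log n}$. By Gaussian concentration, the same bound holds in $L^d$ for $d\lesssim\log n$.
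\end{itemize}

\begin{proof}[Proof of Corollary~\ref{cor:glass}]
Let $c\leq1$ be a small constant, to be chosen at the end. Put
\[
q=c/\beta^2,\qquad s_*=c/\log n,\qquad d=\lceil3\log n\rceil,\qquad\theta=C\beta^2\log\beta .
\]
Choose $C$, depending only on $c$, so that $\theta\geq24\beta^2$, $\theta\geq2L/q$ and $2e^{-\theta^2/(384\beta^2)}\leq q$.

We work under the joint law of $J$, of $X\sim\nu$ given $J$, and of $Q$. Let $Y=JX+\beta\xi$, where $\xi$ is an independent standard Gaussian vector.

\emph{Conditional laws.} Let $\mathcal Z(J)$ be the partition function. Relative to the Gaussian law of $J$, the density of $J$ given $(X,Y)$ is proportional to
\[
\exp\Big(\sum_{i<j}J_{ij}X_iX_j-\log\mathcal Z(J)-\frac{\|Y-JX\|^2}{2\beta^2}\Big).
\]
Given $X$ alone, the last term is absent. Both densities are log-concave, because $\log\mathcal Z$ is convex. The derivative of the exponent in $J_{ij}$ is $X_iX_j-\EE_\nu[x_ix_j]+(\xi_iX_j+\xi_jX_i)/\beta$. Gaussian integration by parts therefore gives
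\begin{equation}\label{eq:means}
|\EE[J_{ij}\mid X]|\leq3s_{ij},\qquad|\EE[J_{ij}\mid X,Y]|\leq s_{ij}\Big(3+\frac{|\bar\xi_i|+|\bar\xi_j|}\beta\Big),
\end{equation}
where $\bar\xi=\EE[\xi\mid X,Y]$.

\emph{Few sites have a large interaction field.} Let $U=\{i:|Y_i|\geq\theta/4\}$. Fix $S\subseteq[n]$ and signs $(\epsilon_i)_{i\in S}$. Given $X$, the sum $\sum_{i\in S}\epsilon_iY_i$ has mean at most $3\beta^2|S|\leq\theta|S|/8$. By~\cite{Har04}, it is sub-Gaussian with variance proxy $2\beta^2|S|+\beta^2|S|$. A union bound over the signs gives
\[
\PP(S\subseteq U)\leq\big(2e^{-\theta^2/(384\beta^2)}\big)^{|S|}\leq q^{|S|}.
\]

Let $\alpha$ be the diagonal matrix with $\alpha_i=1$ on $U\cup Q\cup E$ and $\alpha_i=\sqrt q$ elsewhere. Define
\[
\varrho^2=\max_i\sum_js_{ij}\alpha_j^2,\qquad\kappa^2=\beta^{-2}\max_i\sum_js_{ij}\bar\xi_j^2 .
\]
Since $U\cup Q$ is $2q$-spread, expanding the product over $j$ gives
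\[
\EE\exp\Big(\sum_{j\in U\cup Q}\frac{s_{ij}}{s_*}\Big)\leq\prod_j\big(1+2q(e^{s_{ij}/s_*}-1)\big)\leq e^{4c/s_*}.
\]
The other sites contribute at most $2c$ to each row sum. So $\EE e^{\varrho^2/s_*}\leq n^7$, and $\|\varrho\|_{L^{2d}}\lesssim\sqrt c$. Next, by Jensen's inequality,
\[
\EE\exp\Big(\sum_j\frac{s_{ij}\bar\xi_j^2}{4s_*}\Big)\leq\EE\exp\Big(\sum_j\frac{s_{ij}\xi_j^2}{4s_*}\Big)\leq e^{\beta^2/(2s_*)},
\]
and summing over $i$ gives $\|\kappa\|_{L^{2d}}\lesssim1$.

\emph{The norm of $\alpha J\alpha$.} Put $\bar J=\EE[J\mid X,Y]$. Given $(X,Y,Q)$ the matrix $\alpha$ is fixed, so the two quoted results yield
\[
\big\|\,\|\alpha(J-\bar J)\alpha\|\,\big\|_{L^d}\lesssim\|\varrho\|_{L^d}+\sqrt{s_*\log n}\lesssim\sqrt c .
\]
By~\eqref{eq:means}, $|\bar J_{ij}|\leq s_{ij}(b_i+b_j)$ with $b_i=3/2+|\bar\xi_i|/\beta$. For unit vectors $u$ and $v$, Cauchy--Schwarz gives
\[
\sum_{i,j}|u_i|\,\alpha_ib_i\,s_{ij}\,\alpha_j|v_j|\leq\Big(\sum_{i,j}u_i^2s_{ij}\alpha_j^2\Big)^{1/2}\Big(\sum_{i,j}v_j^2s_{ij}\alpha_i^2b_i^2\Big)^{1/2}\leq\varrho\Big(\frac32\varrho+\kappa\Big).
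\]
So $\|\alpha\bar J\alpha\|\leq3\varrho^2+2\varrho\kappa$. Altogether, $\|\alpha J\alpha\|$ has $L^d$ norm $\lesssim\sqrt c$.

\emph{Removing the noise.} Let $\bar\alpha=\EE[\alpha\mid J,X,Q]$. We claim that $\Lambda_i^{-1/2}\leq2\bar\alpha_i$. This is clear for $i\in Q\cup E$. If $|(JX)_i|\geq\theta/2$, then $i\in U$ with conditional probability at least $1/2$, so $\bar\alpha_i\geq1/2$. In the remaining case $|\ell_i(X)|\geq\theta/2$, and $\Lambda_i\geq\theta/(2L)\geq1/q$.

The $\alpha_i$ are independent given $(J,X,Q)$, and $J$ has zero diagonal. Therefore
\[
\|\Lambda^{-1/2}J\Lambda^{-1/2}\|\leq4\|\bar\alpha J\bar\alpha\|=4\big\|\EE[\alpha J\alpha\mid J,X,Q]\big\|.
\]
The left side thus has $L^d$ norm $\lesssim\sqrt c$, which is at most $\eta/e$ for small enough $c$. By Markov's inequality the test fails with joint probability at most $e^{-d}\leq n^{-3}$. So, with probability at least $1-1/n$ over $J$, it fails with probability at most $n^{-2}$. Also $\|J\|\lesssim\beta^2$ with probability $1-O(1/n)$, by~\cite{BvH16}. Both parts of Theorem~\ref{thm:main} now apply.
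\end{proof}

\subsection{Proof of Corollary~\ref{cor:field}}

For deterministic $J$, the sites with small local field will form a spread set. We compare spread sets with independent ones through Pham's sharp form of Talagrand's selector process conjecture.

Let $V_r\subseteq[n]$ contain each site independently with probability $\min\{r,1\}$. A family $\cS$ of sets is \emph{$p$-small} if there is a family $\cG$ with $\sum_{G\in\cG}p^{|G|}\leq1/2$ such that every member of $\cS$ contains a member of $\cG$. We use the following consequence of~\cite[Theorem 1.4]{Pha24}, with $s=2$ there.

\begin{quote}
There is a universal $C_0\geq1$ with the following property. Suppose that $p\in(0,1)$, that $\cS$ is not $p$-small, and that each $S\in\cS$ carries a probability vector supported on $S$. Then, with probability at least $1/3$, the set $V_{C_0p}$ has mass at least $3/4$ under one of these vectors.
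\end{quote}

We also use the moment form of the matrix Chernoff bound~\cite{Tro12}. If $Y_j$ are independent positive semidefinite matrices of size at most $n$, with $\|Y_j\|\leq b$, and if $d\geq\log n$, then
\begin{equation}\label{eq:chernoff}
\Big\|\,\big\|\textstyle\sum_jY_j\big\|\,\Big\|_{L^d}\lesssim\big\|\sum_j\EE Y_j\big\|+db .
\end{equation}

\begin{lemma}\label{lem:paving}
There is a universal $C_1$ such that the following holds. Fix $\gamma>0$ and $p>0$, and put $\omega=\gamma/(1+2\gamma)$. Let $A\in\RR^{n\times n}$ be symmetric with zero diagonal, with $\|A\|\leq1$ and $\max_{i,j}|A_{ij}|\leq\eps=(\log n)^{-1-\gamma}$. If $U$ is $p$-spread and $n\geq n_0(p,\gamma)$, then
\[
\PP\big(\|A_{U,U}\|\geq C_1p^\omega\big)\leq n^{-4}.
\]
\end{lemma}

\begin{proof}
We may assume $p<1/2$, since otherwise $C_1p^\omega>1$ for $C_1\geq2$.

\emph{Step 1: independent sets.} This step is the extrapolation argument of Bourgain and Tzafriri~\cite{BT91}; see also~\cite{Tro08}. Let $d$ be an even integer in $[\log n,\log n+2]$. Let $\Pi,\Pi'$ be the coordinate projections onto two independent copies of $V_r$. Since $A$ has zero diagonal, averaging over a uniform bipartition of $[n]$ shows that the $L^d$ norm of $\|\Pi A\Pi\|$ is at most four times that of $\|\Pi'A\Pi\|$.

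Apply~\eqref{eq:chernoff} conditionally on $\Pi'$ to $\Pi'A\Pi A\Pi'$, and then to diagonal matrices in order to bound the largest column. This gives
\[
\big\|\,\|\Pi'A\Pi\|^2\big\|_{L^d}\lesssim r+d\,\big\|\max_j\|\Pi'Ae_j\|^2\big\|_{L^d}\lesssim rd+d^2\eps^2 .
\]
Put $r_0=(\log n)^{-1-2\gamma}$, so that $r_0^\omega=(\log n)^{-\gamma}$. The function $\Phi(r)=\EE\tr(\Pi A\Pi)^d=\sum_{k\leq d}c_kr^k$ is a polynomial. It satisfies $|\Phi|\leq n$ on $[0,1]$, and $|\Phi|\leq n(C_2r_0^\omega)^d$ on $[0,r_0]$ for a universal $C_2\geq1$.

By Bernstein's lemma, a polynomial of degree at most $d$ that is bounded by $1$ on $[0,1]$ is bounded by $7^d$ on the unit circle. So its coefficients are at most $7^d$ in absolute value. Hence
\[
|c_k|\leq7^dn,\qquad|c_k|\,r_0^k\leq7^dn\,(C_2r_0^\omega)^d .
\]
For $r=r_0^s$ with $s\in[0,1]$, the weighted geometric mean of these bounds is $|c_k|r^k\leq n(7C_2r^\omega)^d$. Summing over $k$ and taking $d$-th roots, we get $\EE\|A_{V_r,V_r}\|\lesssim r^\omega$ for all $r\in[r_0,1]$.

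\emph{Step 2: adding a fixed set.} Fix $r=\min\{1,2C_0p\}$, and let $F\subseteq[n]$ have $|F|\leq6\log n$. Then $\|A_{F,F}\|\leq\eps|F|=o(1)$. By~\eqref{eq:chernoff}, $\EE\|A_{F,V_r}\|^2\lesssim r+d\eps^2|F|=r+o(1)$. So for large $n$ the submatrix on $V_r\cup F$ has expected norm $\lesssim p^\omega$. Choose $C_1$ so that, with $\vartheta=C_1p^\omega$,
\begin{equation}\label{eq:fixedset}
\PP\big(\|A_{V_r\cup F,V_r\cup F}\|\geq\vartheta/4\big)\leq1/4\qquad\text{for all such }F.
\end{equation}

\emph{Step 3: spread sets.} Suppose that the event $\Omega=\{\|A_{U,U}\|\geq\vartheta\}$ has probability greater than $n^{-4}$. Let $F$ be inclusion-maximal among the sets with $\PP(F\subseteq U\mid\Omega)\geq(2p)^{|F|}$; the empty set has this property. Since $U$ is $p$-spread, $2^{|F|}\leq n^4$, so $|F|\leq6\log n$. By maximality, $U\setminus F$ is $2p$-spread conditionally on $\Omega\cap\{F\subseteq U\}$. A union bound then shows that
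\[
\cS=\{S\setminus F:\ S\supseteq F,\ \|A_{S,S}\|\geq\vartheta\}
\]
is not $2p$-small.

For each such $S$, let $w$ be a unit eigenvector of $A_{S,S}$ for an eigenvalue $\chi$ of largest modulus. Since $\|A_{F,F}\|<\vartheta$, the vector $w$ is not supported on $F$. Give $S\setminus F$ the probability vector proportional to $w_i^2$. By Pham's theorem, with probability at least $1/3$ there is an $S$ for which the restriction $w'$ of $w$ to the complement of $V_r\cup F$ has $\|w'\|^2\leq1/4$. For this $S$,
\[
|(w-w')^\top A(w-w')|=\big|\chi(1-2\|w'\|^2)+w'^\top Aw'\big|\geq|\chi|(1-3\|w'\|^2)\geq\vartheta/4 .
\]
The vector $w-w'$ has norm at most $1$ and is supported on $V_r\cup F$. This contradicts~\eqref{eq:fixedset}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:field}]
The density bound only weakens when $\sigma$ decreases, so we may assume $\sigma=C_\gamma K^{2+1/\gamma}\log K$. We work under the joint law of $h$, $X\sim\nu$ and $Q$, with $q=1/\sigma$.

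For $S\subseteq[n]$ we have $\nu(x)\leq\nu(x_{S^c}\mid x_S)$, and the right side does not depend on $h_S$. Integrating over $h_S$ first gives, for $R>0$,
\[
\PP\big(|\ell_i(X)|\leq R\ \ \forall i\in S\big)\leq\Big(\frac{2R}\sigma\Big)^{|S|}\,\EE\sum_x\nu(x_{S^c}\mid x_S)=\Big(\frac{4R}\sigma\Big)^{|S|}.
\]
So $U_k=Q\cup\{i:|\ell_i(X)|\leq2^kL\}$ is $p_k$-spread, where $p_k=5\cdot2^kL/\sigma$. Let $k_*$ be the first $k\geq0$ with $p_k\geq1$. Redefine $U_{k_*}=[n]$ and put $U_{-1}=\emptyset$. Since $k_*$ does not depend on $n$, Lemma~\ref{lem:paving} applied to $J/K$ shows that, for large $n$ and with probability at least $1-n^{-3}$,
\[
\|J_{U_k,U_k}\|\leq C_1Kp_k^\omega\qquad\text{for all }0\leq k\leq k_*.
\]

On $U_k\setminus U_{k-1}$ we have $\Lambda_i\geq2^{k-1}$, and $\Lambda_i\geq1$ everywhere. Group the entries $(i,j)$ by the first $k$ for which both $i$ and $j$ lie in $U_k$. Since $\omega<1/2$,
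\[
\|\Lambda^{-1/2}J\Lambda^{-1/2}\|\leq\sum_{k=0}^{k_*}2\cdot2^{-(k-1)/2}\,C_1Kp_k^\omega=O_\gamma\big(K(L/\sigma)^\omega\big).
\]
We have $1/\omega=2+1/\gamma$ and $L=\log(e\sigma)$, so the right side is at most $\eta$ when $C_\gamma$ is large enough. By Markov's inequality, with probability at least $1-1/n$ over $h$ the test fails with probability at most $n^{-2}$. Theorem~\ref{thm:main} now applies.
\end{proof}

\section{Further Applications and Open Questions}\label{sec:further}

\subsection{Small Principal Submatrices}

The setting of~\cite{BEAR26}, with $\eta/2$ in place of their constant $1/5$, is one in which every configuration passes the test with high probability. Suppose that $\|J\|\leq K$, that $\|J_{S,S}\|\leq\eta/2$ whenever $|S|\leq\delta n$, and that $\min_i|h_i|\geq\theta$. For any $x$, at most $4K^2n/\theta^2$ sites have $|\ell_i(x)|<\theta/2$. Take $q=\delta/4$ and $\theta\geq3K/\sqrt\delta$. Except with exponentially small probability, these sites together with $Q$ number at most $\delta n$. In that case
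\[
\|\Lambda^{-1/2}J\Lambda^{-1/2}\|\leq\eta/2+2K\sqrt{2L/\theta}.
\]
So both parts of Theorem~\ref{thm:main} apply for large $n$, once $\theta$ is large in terms of $K$ and $\delta$.

\subsection{\texorpdfstring{$\mathbb Z_2$}{Z2}-Synchronization with Side Information on General Graphs}

Let $x^\natural$ be uniform on $\{\pm1\}^n$, and fix a graph of maximum degree $\Delta$. On each edge and each vertex one observes
\[
Y_{ij}=\frac\beta{\sqrt\Delta}\,x_i^\natural x_j^\natural+g_{ij},\qquad y_i=\kappa\,x_i^\natural+g_i,
\]
with independent standard Gaussian noise. The complete graph is discussed in~\cite{BEAR26}.

\begin{corollary}
For every fixed $\beta\geq2$ there is $\kappa_0$ such that the following holds for every fixed $\kappa\geq\kappa_0$. If $\Delta\geq4c^{-1}\beta^2\log n$, with $c$ as in Corollary~\ref{cor:glass}, then with probability $1-O(1/n)$ Glauber dynamics for the posterior mixes in $O(n\log n)$ steps.
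\end{corollary}

\begin{proof}
The posterior has $J_{ij}=\beta Y_{ij}/\sqrt\Delta$ on edges, and $h=\kappa y$. Given $x^\natural$, the couplings are independent of $h$, with variance $s=\beta^2/\Delta$ and mean $\pm s$. For large $\kappa$, each site lies in $E=\{i:|h_i|<C\beta^2\log\beta\}$ independently with probability at most $c/(4\beta^2)$. A Chernoff bound gives $\PP(\sum_{j\in E}s_{ij}>c)\leq e^{-c/(2s)}\leq n^{-2}$ for each $i$. Also $\|h\|_\infty\leq n$ with probability $1-O(1/n)$. Now apply Corollary~\ref{cor:glass} conditionally on $x^\natural$ and $h$.
\end{proof}

\subsection{Open Questions}

We have not treated Gaussian spin glasses of sublogarithmic degree, nor deterministic matrices with large entries. Rare regions can then destroy the constant gap, so Theorem~\ref{thm:main} cannot apply as it stands. Does polynomial mixing survive, at a field independent of $n$ and of the degree, if the entrywise bounds in Corollaries~\ref{cor:glass} and~\ref{cor:field} are dropped? We also do not know whether a field of order $\beta\sqrt{\log\beta}$ suffices in Corollary~\ref{cor:glass}, or whether Theorem~\ref{thm:main} holds with $\Lambda_i=1+|\ell_i(x)|$ and no random set.

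\end{document}
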